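\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\weak}{\overset{d}{\rightarrow}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathcal{H}(k)}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\;\mathrm{d}}

\title{An Elementary Proof of Convergence Control for \\ Gradient-Free Kernel Stein Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gradient-free kernel Stein discrepancy assesses an approximation to a target distribution without differentiating the target.
Its use is justified by a theorem of Fisher and Oates: for the inverse multi-quadric kernel, a vanishing discrepancy forces weak convergence.
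Existing routes to this theorem combine generalised Fourier transforms and Bessel function estimates with either regularity theory for the Stein equation or kernel embeddings of Schwartz distributions.
This paper gives a short, self-contained proof of the full theorem that needs none of these tools.
One application of the Cauchy--Schwarz inequality places a family of powers of the kernel in its Hilbert space.
A small power gives tightness, and large powers identify the limit.
\end{abstract}

\section{Introduction}
\label{sec: intro}

Kernel Stein discrepancies \citep{chwialkowski2016,liu2016,gorham2017} compare a distribution $\pi$ with a target density $p$ whose normalisation constant is unknown.
The canonical construction needs $\nabla \log p$, which can be expensive or unavailable.
Building on an operator of \citet{han2018}, \citet{fisher2022} studied a \emph{gradient-free} discrepancy, in which only an auxiliary density $q$ is differentiated.
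Their main result (Theorem 2 there) establishes \emph{convergence control}: a sequence whose discrepancy tends to zero converges weakly to $p$.
It is this result that makes minimising the discrepancy a consistent method of posterior approximation.

The argument of \citet{fisher2022} is a change of measure followed by an appeal to Theorem 8 of \citet{gorham2017}, and the difficulty lies in the latter.
That theorem has two substantial ingredients.
To prove tightness, a slowly decaying vector field is shown to lie in the Hilbert space of the kernel, using generalised Fourier transforms and estimates for modified Bessel functions.
To identify the limit, a Stein equation is solved, using regularity bounds obtained from the theory of diffusions \citep{gorham2019}.
\citet{barp2024} later dispensed with the Stein equation, through a general separation theory built on kernel embeddings of Schwartz distributions, but their tightness argument for this kernel still imports the Fourier calculation.
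The recent monograph of \citet[Section 4.4.4]{liu2026} follows that route, and we know of no simpler one.

The purpose of this paper is to replace both ingredients by one elementary observation.
Let $\rho_\gamma(x) = (\sigma^2 + \|x\|^2)^{-\gamma}$, so that the inverse multi-quadric kernel is $\rho_\beta(x-y)$.
All of the $\rho_\gamma$ are mixtures of the same Gaussian functions, and Cauchy--Schwarz in the mixing variable shows that $x^m \rho_\gamma(x)$ is an admissible test function whenever $2\gamma > \beta + |m|$.
For $\gamma$ just below $1$, the field $x \rho_\gamma(x)$ prevents mass from escaping.
As $\gamma \to \infty$, the normalised $\rho_\gamma$ form an approximate identity, and this determines the limit.

\paragraph{Outline}
\Cref{sec: methods} states the results and attributes the ideas taken from earlier work, and \Cref{sec: conclusion} concludes.
Complete proofs appear in \Cref{sec: proofs}.

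\section{Methods}
\label{sec: methods}

The discrepancy is recalled in \Cref{subsec: gfksd} and analysed in \Cref{subsec: theory}.
We first fix notation.

\paragraph{Real Analytic Notation}
For a multi-index $m \in \mathbb{N}_0^d$, the symbols $|m|$, $m!$, $x^m$ and $\partial^m$ have their usual meanings, and $(\partial^m \otimes \partial^m) k$ results from applying $\partial^m$ to each argument of a bivariate function $k$.
The Lipschitz constant of $f$ is $L(f)$.
The continuously differentiable, compactly supported real functions on $\R^d$ are denoted $C_c^1$.

\paragraph{Probabilistic Notation}
The Borel probability measures on $\R^d$ are denoted $\mathcal{P}(\R^d)$, and $\weak$ denotes weak convergence.
We write $\mu(f) := \int f \dd\mu$, componentwise if $f$ is vector-valued.
The densities $p$ and $q$ are identified with the distributions they define.
Throughout, $q$ is positive, and $q/p := \infty$ wherever $p$ vanishes.

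\subsection{Gradient-Free Kernel Stein Discrepancy}
\label{subsec: gfksd}

Let $\Hk$ be the reproducing kernel Hilbert space of a kernel $k$ on $\R^d$, and equip $\Hk^d$ with the norm $\|h\|_{\Hk^d}^2 = \sum_j \|h_j\|_{\Hk}^2$.
Call $k$ \emph{$r$-regular} if $(\partial^m \otimes \partial^m) k$ exists and is continuous and bounded for all $|m| \leq r$.
In that case each $f \in \Hk$ is $r$ times continuously differentiable, with
\begin{align}
|\partial^m f(x)|^2 \leq \|f\|_{\Hk}^2 \, (\partial^m \otimes \partial^m) k(x,x) , \qquad |m| \leq r ; \label{eq: derivatives}
\end{align}
see Corollary 4.36 of \citet{steinwart2008}.

\begin{definition}[Gradient-Free Kernel Stein Discrepancy; \citealp{fisher2022}]
\label{def: gfksd}
Let $p$ and $q$ be densities, with $q$ absolutely continuous with respect to $p$ and $b := \nabla \log q$ well-defined.
Let $k$ be $1$-regular.
For $\pi \in \mathcal{P}(\R^d)$ with $\int (1 + \|b\|) (q/p) \dd\pi < \infty$, set
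\begin{align*}
\mathrm{D}_{p,q}(\pi) := \sup \left\{ \int \frac{q}{p} \left( \nabla \cdot h + h \cdot b \right) \mathrm{d}\pi \; : \; \|h\|_{\Hk^d} \leq 1 \right\} .
\end{align*}
\end{definition}

\noindent
The integrals exist by \eqref{eq: derivatives}, and the choice $q = p$ gives the canonical discrepancy.
The kernel of main interest is the \emph{inverse multi-quadric}
\begin{align}
k(x,y) = \rho_\beta(x-y), \qquad \rho_\gamma(x) := (\sigma^2 + \|x\|^2)^{-\gamma}, \qquad \sigma > 0, \; \beta \in (0,1) , \label{eq: imq}
\end{align}
which is $r$-regular for every $r$.

\subsection{Convergence Detection and Control}
\label{subsec: theory}

We begin with the easier direction, which concerns the tilted Wasserstein distance
\begin{align*}
\mathrm{W}_1(\pi,p;q/p) := \sup_{L(f) \leq 1} | \pi(fq/p) - q(f) | .
\end{align*}

\begin{theorem}[Convergence Detection]
\label{thm: detection}
In the setting of \Cref{def: gfksd}, suppose that $b$ is Lipschitz and $k$ is $2$-regular.
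Let $\pi_n \in \mathcal{P}(\R^d)$ satisfy $\int (1 + \|x\|)(q/p) \dd\pi_n < \infty$ for every $n$.
If $\mathrm{W}_1(\pi_n,p;q/p) \to 0$, then $\mathrm{D}_{p,q}(\pi_n) \to 0$.
\end{theorem}

\noindent
These hypotheses are implied by those of Theorem 1 in \citet{fisher2022}.
The result follows from a routine truncation and is included so that both directions have a direct proof.
Nothing below depends on it.

For convergence control, the task is to show that $\Hk$ contains enough functions.
The next result supplies all that we need:

\begin{proposition}[Powers of the Kernel]
\label{prop: powers}
Let $k$ be as in \eqref{eq: imq}, let $m \in \mathbb{N}_0^d$, and let $2\gamma > \beta + |m|$.
Then $x \mapsto x^m \rho_\gamma(x)$ and all of its translates belong to $\Hk$.
\end{proposition}

\noindent
The cases $|m| \leq 1$ lead directly to Theorem 2 of \citet{fisher2022}, which we state with its original hypotheses.
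Let $\mathcal{Q}(\R^d)$ consist of the positive densities $q$ for which $b = \nabla \log q$ is Lipschitz and \emph{distant dissipativity} holds:
\begin{align}
\liminf_{r \to \infty} \; \inf_{\|x-y\| = r} \; - \frac{(b(x) - b(y)) \cdot (x-y)}{\|x-y\|^2} > 0 . \label{eq: dissipative}
\end{align}

\begin{theorem}[Convergence Control]
\label{thm: control}
Let $p$ be a continuous density, let $q \in \mathcal{Q}(\R^d)$ satisfy $\inf_x q(x)/p(x) > 0$, and let $k$ be as in \eqref{eq: imq}.
Let $\pi_n \in \mathcal{P}(\R^d)$ be such that, for some $\alpha > 1$ and every $n$, the integrals $\int (q/p)^\alpha \dd\pi_n$ and $\int \|b\|^{\alpha/(\alpha-1)} (q/p) \dd\pi_n$ are finite.
Then
\begin{align*}
\mathrm{D}_{p,q}(\pi_n) \to 0 \quad \Rightarrow \quad \pi_n \weak p .
\end{align*}
\end{theorem}

\noindent
The proof works with the re-weighted distributions $\nu_n \propto (q/p) \pi_n$.
Testing against $x \rho_\gamma(x)$ shows that they are tight.
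Testing against translates of $\rho_\gamma$, with $\gamma \to \infty$, shows that $\nu / q$ is translation invariant for every limit point $\nu$, so that $\nu = q$.

\begin{remark}
The moment conditions in \Cref{thm: control} are used only to ensure the integrability required in \Cref{def: gfksd}.
Distant dissipativity is used only for tightness.
It can be relaxed to $-x \cdot b(x) \geq \kappa \|x\|^s - C$, with $\kappa > 0$ and $s > 1 + \beta$, by choosing $1 + \beta < 2\gamma < s$ in that step.
For $p = q$, a relaxation of this kind is due to \citet{barp2024}, who also allow non-Lipschitz scores.
\end{remark}

\begin{remark}[Related Work]
The passage from $\pi_n$ to $\nu_n$ and back is that of \citet{fisher2022}.
The division into tightness and identification, the coercive function built from $x \rho_\gamma(x)$ (their Lemma 16), and the smoothing of test functions by convolution are due to \citet{gorham2017}.
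Identifying the limit through bounded test functions and the equation $\nabla \nu = b \nu$ is an idea of \citet{barp2024}.

\Cref{prop: powers} combines three classical devices: Gaussian scale mixtures \citep{schoenberg1938}, the power series of the Gaussian kernel \citep[see][]{steinwart2006}, and the description of $\Hk$ by bounded functionals \citep{aronszajn1950}.
Its case $|m| = 1$ was obtained by Fourier methods in \citet{gorham2017} for the range of $\gamma$ needed for tightness, and related inclusions between inverse multi-quadric spaces are studied in \citet{zhang2011}.
The contribution here is the elementary derivation of \Cref{prop: powers}, together with the observation that this one family settles both halves of the theorem.
\end{remark}

\section{Conclusion}
\label{sec: conclusion}

Convergence control for gradient-free kernel Stein discrepancy has been derived from the Gamma integral and Cauchy--Schwarz.
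Beyond basic integration theory, the only theorems invoked are the Riesz representation theorem, Prokhorov's theorem and the uniqueness of Lebesgue measure.
The case $p = q$ gives the same short proof for the canonical discrepancy.
Like the theorem itself, the argument is qualitative: it does not reproduce the explicit bounds of \citet{gorham2017}, nor does it cover the wider class of kernels in \citet{barp2024}.

\appendix

\section{Proofs}
\label{sec: proofs}

The results are proved in the order stated.
A reader interested only in convergence control can skip the first proof.

\begin{proof}[Proof of \Cref{thm: detection}]
Let $\mu_n := (q/p) \pi_n$ and $w_n := \mathrm{W}_1(\pi_n,p;q/p)$.
Since $\mu_n$ has a finite first moment and $w_n$ is eventually finite, $q$ has a finite first moment.
Fix $\chi \in C_c^1$ with $0 \leq \chi \leq 1$ and $\chi(x) = 1$ for $\|x\| \leq 2$.
For $R \geq 1$, let $\chi_R(x) := \chi(x/R)$ and $\tau_R(x) := \max\{\|x\| - R, 0\}$.

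Let $\|h\|_{\Hk^d} \leq 1$ and $F := \nabla \cdot h + h \cdot b$.
By \eqref{eq: derivatives} and the Lipschitz property of $b$, there are constants $C$ and $C_R$, independent of $h$, such that $|F(x)| \leq C(1 + \|x\|)$ and $L(\chi_R F) \leq C_R$.
The first bound gives $(1 - \chi_R)|F| \leq 3C\tau_R$.
As $qF = \nabla \cdot (qh)$, dominated convergence and integration by parts give $q(F) = \lim_{R} q(\chi_R F) = - \lim_{R} q(h \cdot \nabla \chi_R) = 0$.
Therefore
\begin{align*}
|\mu_n(F)| = |\mu_n(F) - q(F)| \leq C_R w_n + 3C [ \mu_n(\tau_R) + q(\tau_R) ] \leq (C_R + 3C) w_n + 6C q(\tau_R) ,
\end{align*}
where the last step uses $L(\tau_R) \leq 1$.
Taking the supremum over $h$ yields $\limsup_n \mathrm{D}_{p,q}(\pi_n) \leq 6C q(\tau_R)$, which tends to $0$ as $R \to \infty$.
\end{proof}

\begin{proof}[Proof of \Cref{prop: powers}]
Let $f(x) := x^m \rho_\gamma(x)$.
For a finite sum $g = \sum_i c_i k(y_i,\cdot)$ and $l \in \mathbb{N}_0^d$, put $F_l(t) := \sum_i c_i \, y_i^l \, e^{-t\|y_i\|^2}$.
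The Gamma integral and the exponential series give, for $a > 0$,
\begin{align*}
\rho_a(x) = \frac{1}{\Gamma(a)} \int_0^\infty t^{a-1} e^{-\sigma^2 t} e^{-t\|x\|^2} \dd t , \qquad
e^{-t\|x-y\|^2} = \sum_{l \in \mathbb{N}_0^d} \frac{(2t)^{|l|}}{l!} \, x^l e^{-t\|x\|^2} \, y^l e^{-t\|y\|^2} .
\end{align*}
Taking $a = \beta$,
\begin{align}
\|g\|_{\Hk}^2 = \sum_{i,j} c_i c_j \rho_\beta(y_i - y_j) = \frac{1}{\Gamma(\beta)} \sum_{l \in \mathbb{N}_0^d} \frac{2^{|l|}}{l!} \int_0^\infty t^{\beta + |l| - 1} e^{-\sigma^2 t} F_l(t)^2 \dd t . \label{eq: norm}
\end{align}
Taking $a = \gamma$ and applying Cauchy--Schwarz,
\begin{align*}
\Big( \Gamma(\gamma) \sum_i c_i f(y_i) \Big)^2
& = \left( \int_0^\infty t^{\gamma - 1} e^{-\sigma^2 t} F_m(t) \dd t \right)^2 \\
& \leq \int_0^\infty t^{2\gamma - \beta - |m| - 1} e^{-\sigma^2 t} \dd t \; \int_0^\infty t^{\beta + |m| - 1} e^{-\sigma^2 t} F_m(t)^2 \dd t .
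\end{align*}
The first factor is finite because $2\gamma > \beta + |m|$.
The second is a constant multiple of one of the non-negative terms in \eqref{eq: norm}.
Hence $|\sum_i c_i f(y_i)| \leq C \|g\|_{\Hk}$, with $C$ independent of the $c_i$ and $y_i$.
Shifting every $y_i$ by $-z$ leaves \eqref{eq: norm} unchanged, so for each $z \in \R^d$ the map $g \mapsto \sum_i c_i f(y_i - z)$ is a well-defined bounded linear functional on a dense subspace of $\Hk$.
Its Riesz representer $u \in \Hk$ satisfies $u(y) = \langle u , k(y,\cdot) \rangle_{\Hk} = f(y-z)$ for all $y$.
\end{proof}

\begin{proof}[Proof of \Cref{thm: control}]
Let $c := \inf q/p > 0$.
By the moment conditions, $Z_n := \pi_n(q/p)$ lies in $[c,\infty)$, and $\nu_n := (q/p)\pi_n / Z_n$ is a probability measure with $\nu_n(\|b\|) < \infty$.
For scalar $f$, write
\begin{align*}
\A f := \nabla f + f b = \nabla (qf) / q .
\end{align*}
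Testing \Cref{def: gfksd} against multiples of $h = fv$, with $v \in \R^d$ a unit vector, gives
\begin{align}
\| \nu_n(\A f) \| \leq c^{-1} \|f\|_{\Hk} \, \mathrm{D}_{p,q}(\pi_n) \to 0 \qquad \text{for every } f \in \Hk . \label{eq: vanish}
\end{align}

\vspace{5pt}
\noindent \textit{Tightness (small $\gamma$):}
By \eqref{eq: dissipative} with $y = 0$ and the continuity of $b$, there are $\kappa, C > 0$ with $-x \cdot b(x) \geq \kappa \|x\|^2 - C$ for all $x$.
Since $\beta < 1$, we can fix $\gamma$ with $1 + \beta < 2\gamma < 2$.
Then $f_j(x) := x_j \rho_\gamma(x)$ belongs to $\Hk$ by \Cref{prop: powers}, and
\begin{align*}
V(x) := - \sum_{j=1}^d (\A f_j)_j(x) = (- x \cdot b(x) - d) \rho_\gamma(x) + 2\gamma \|x\|^2 \rho_{\gamma+1}(x) \geq \frac{\kappa \|x\|^2 - C - d}{(\sigma^2 + \|x\|^2)^\gamma} .
\end{align*}
Thus $V$ is bounded below and $V(x) \to \infty$ as $\|x\| \to \infty$.
By \eqref{eq: vanish} the sequence $\nu_n(V)$ is bounded, so Markov's inequality for $V - \inf V$ shows that $(\nu_n)_{n \in \mathbb{N}}$ is tight.

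\vspace{5pt}
\noindent \textit{Identification (large $\gamma$):}
Let $\nu$ be the weak limit of a subsequence.
For $\gamma > 1 + d/2$, let $Y_\gamma$ have the Student-$t$ density $\eta_\gamma \propto \rho_\gamma$, for which $\mathbb{E}\|Y_\gamma\|^2 = \sigma^2 d / (2\gamma - d - 2) \to 0$ as $\gamma \to \infty$.
Each translate $\eta_\gamma(\cdot - z)$ belongs to $\Hk$ by \Cref{prop: powers}.
Its image under $\A$ is continuous, and is bounded by $C_\gamma (1 + \|z\|)$ because $\|b(x)\| \leq \|b(z)\| + L(b)\|x - z\|$.
So \eqref{eq: vanish} passes to the limit:
\begin{align*}
\int \left[ \nabla \eta_\gamma(x-z) + \eta_\gamma(x-z) b(x) \right] \mathrm{d}\nu(x) = 0 \qquad \text{for all } z \in \R^d .
\end{align*}
Multiply by $\varphi(z)$, where $\varphi \in C_c^1$, and integrate over $z$.
Fubini's theorem and integration by parts give
\begin{align*}
\nu(G_\gamma) = 0, \qquad G_\gamma(x) := \mathbb{E} \left[ \nabla \varphi(x - Y_\gamma) + \varphi(x - Y_\gamma) b(x) \right] .
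\end{align*}
Now $G_\gamma(x)$ differs from $\mathbb{E}[(\A\varphi)(x - Y_\gamma)]$ by at most $L(b) \|\varphi\|_\infty \mathbb{E}\|Y_\gamma\|$, and $\A\varphi$ is bounded and uniformly continuous.
Hence $G_\gamma \to \A\varphi$ uniformly as $\gamma \to \infty$, and $\nu(\A\varphi) = 0$.

As $q$ is positive and continuously differentiable, we may take $\varphi = \psi / q$ for any $\psi \in C_c^1$.
Then $\A\varphi = \nabla\psi / q$, so the locally finite measure $\lambda := \nu / q$ satisfies $\lambda(\nabla\psi) = 0$.
Applied to the translates of $\psi$, this says that $z \mapsto \lambda(\psi(\cdot + z))$ has zero gradient.
Thus $\lambda$ is translation invariant, and hence a multiple of Lebesgue measure.
Since $\nu$ and $q$ both have unit mass, $\nu = q$.

\vspace{5pt}
\noindent \textit{Return to $p$:}
The two preceding steps and Prokhorov's theorem give $\nu_n \weak q$.
The ratio $p/q$ is continuous and bounded by $1/c$, and $\pi_n(\{p = 0\}) = 0$ because $Z_n < \infty$.
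Therefore, for every bounded continuous $g$,
\begin{align*}
\pi_n(g) = \frac{\nu_n(g p/q)}{\nu_n(p/q)} \to \frac{q(g p/q)}{q(p/q)} = p(g) ,
\end{align*}
which is the assertion that $\pi_n \weak p$.
\end{proof}

\end{document}
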